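# Rarely Switching Greedy Algorithms for Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often a linear bandit algorithm must change its parameter vector if it always plays greedily with respect to that vector. The rarely switching OFUL algorithm of Abbasi-Yadkori et al. (2011) has this form, but we show that its regret can be linear when the decision sets change. For decision sets fixed in advance, we give a randomized greedy algorithm that makes $O(d\log n)$ switches in expectation and has the minimax expected regret $O(d\sqrt{n\log n})$. We prove that this regret requires $\Omega(d\log n)$ switches. For decision sets that react to past actions, the best regret with $m$ switches is $nd/\sqrt{m+d^2}$ up to a logarithmic factor. The algorithm rests on a rule for adopting and discarding a random perturbation that keeps its law dominated by a Gaussian however the decision sets vary.

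## 1 Introduction

In a linear stochastic bandit problem, a learner repeatedly picks a vector from a decision set and receives a noisy reward whose mean is linear in that vector. The simplest policy stores one parameter vector and picks the action with the largest inner product with it. Running this policy takes one linear maximization per round.

Abbasi-Yadkori et al. (2011) proposed using such policies to save computation. Their RARELY SWITCHING OFUL computes an optimistic parameter and plays greedily with respect to it until the determinant of the design matrix has grown by a constant factor. In $n$ rounds and $d$ dimensions, the parameter changes $O(d\log n)$ times. Their argument bounds the regret by $O(d\sqrt n\log n)$ when the decision set is fixed. It does not extend to changing decision sets, as we show in Section 2.

Later work on policy switches freezes a richer object, namely an estimate together with its confidence widths (Ruan et al., 2021, Wang et al., 2021). This is sound, but the policy is then nonlinear, and the expensive maximization returns in every round. We therefore ask: *when the decision sets change, how often must a single parameter vector be changed?*

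For oblivious decision sets, the answer is $\Theta(d\log n)$. With this many switches, our algorithm has expected regret $O(d\sqrt{n\log n})$. This is smaller by a factor $\sqrt{\log n}$ than the bound for a frozen confidence ellipsoid, and it matches the lower bound of Li et al. (2019) for unrestricted algorithms. We also prove that no greedy algorithm has this regret with $o(d\log n)$ switches. The best previous lower bound, which covers a wider class of policies, is $\Omega(d\log n/\log(d\log n))$ (Ruan et al., 2021).

For adaptive decision sets, the answer is almost $n$. Regret $d\sqrt n\,\mathrm{polylog}(n)$ requires $n/\mathrm{polylog}(n)$ switches, even if each decision set depends only on the previous action. Frozen ellipsoids show no such separation between the two kinds of environment.

Our analysis builds on Gopalan (2026), who obtains regret $O(d\sqrt n)$ on a fixed decision set by drawing a new Gaussian parameter in every round. We use his potential function and his Gaussian comparison argument (Lemmas 8 and 9). Splitting the data into layers to obtain independence goes back to Auer (2002). Keeping a random decision for a long time while controlling its marginal law is the idea behind lazy algorithms for full-information problems (Kalai and Vempala, 2005, Geulen et al., 2010). The new difficulty here is that the retained decision also determines what the learner observes.

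### 1.1 Notation

We write $\|x\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. For positive definite $A$, we let $\|x\|_A^2=x^\top Ax$. Throughout,
$$\Lambda=d\log(1+n/d).$$
We use three results of Abbasi-Yadkori et al. (2011, Lemmas 10–12). If $X_1,\dots,X_n\in\mathbb B$ and $\overline V_t=I+\sum_{s\le t}X_sX_s^\top$, then for $s\le t$,
$$\log\det \overline V_n\le\Lambda,\qquad \sum_{i=1}^n\|X_i\|^2_{\overline V_{i-1}^{-1}}\le2\Lambda,\qquad \overline V_t\preceq\frac{\det \overline V_t}{\det \overline V_s}\,\overline V_s. \tag{1}$$

### 1.2 The Learning Model

In round $t$, the learner receives a nonempty compact set $D_t\subseteq\mathbb B$, plays $X_t\in D_t$, and observes $Y_t=\langle X_t,\theta_*\rangle+\eta_t$. Here $\|\theta_*\|\le1$. Given the past and $X_t=x$, the noise has a law $P_{t,x}$ that is fixed in advance and is 1-sub-Gaussian: $\mathbf E e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda$. With $f_t(\theta)=\max_{x\in D_t}\langle x,\theta\rangle$, the regret is
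$$R_n=\sum_{t=1}^n\big(f_t(\theta_*)-\langle X_t,\theta_*\rangle\big).$$

Let $x_t(\theta)$ be the maximizer of $\langle x,\theta\rangle$ over $D_t$. Ties are broken by smallest norm and then lexicographically. A *greedy algorithm* chooses a vector $\theta_t$ and plays $X_t=x_t(\theta_t)$. It may randomize, and it may inspect $D_t$ before choosing $\theta_t$. Its number of *switches* is
$$N_n=|\{2\le t\le n:\theta_t\ne\theta_{t-1}\}|.$$

The environment is *oblivious* if $D_1,\dots,D_n$ are fixed before play. They may depend on $\theta_*$. It is *adaptive* if $D_t$ may also depend on past actions and rewards.

## 2 Freezing an Optimistic Parameter

RARELY SWITCHING OFUL has a regularization parameter $\lambda>0$ and a threshold $C>0$. It computes an optimistic parameter in the first round, and again whenever the determinant has grown by more than a factor $1+C$.

**Proposition 1.** *For all $\lambda,C>0$, there is an oblivious environment with $d=1$ in which* RARELY SWITCHING OFUL *has $R_n\ge n-1$ with probability one.*

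*Proof.* Let $\theta_*=1$ and $D_1=\{0,-a\}$, where $0<a\le1$ and $a^2<C\lambda$. Let $D_t=\{0,1\}$ for $t\ge2$. The first confidence set is an interval centered at zero, so the first optimistic parameter is negative. The algorithm plays $-a$ and then plays $0$. The determinant stays at $\lambda+a^2<(1+C)\lambda$, so the parameter is never recomputed. □

Thus Theorem 4 of Abbasi-Yadkori et al. (2011) needs an additional assumption, such as a fixed decision set. A parameter that is optimistic for one set can be pessimistic for the next, and the determinant does not register the observations that are missed as a result.

## 3 Lazy Sampling

Our algorithm has $J$ levels. Given $C\ge16$, define
$$C_1=C,\qquad C_{j+1}=C_j^{5/4},\qquad p_j=C_j^{-3},\qquad r_j=12\sqrt{C_j}.$$
Let $J\ge1$ be the least integer with $C_J^5\ge n$, so that $J=O(\log\log n)$.

Level $j$ keeps a design matrix $V_j$ and a ridge estimate $\widehat\theta_j$, both built from its own observations. The level is either *idle* or *active*. An active level holds a perturbation $g_j$. The highest active level is *in control*: it plays greedily with respect to $\widehat\theta_{j+1}+r_jg_j$, and all lower levels are paused. When no level is active, the algorithm uses $\widehat\theta_1$. Figure 1 gives the details.

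> **Input:** horizon $n$, constant $C\ge16$
>
> All levels start idle, with $V_j=I$, $b_j=\widehat\theta_j=0$ and empty buffers. Set $\widehat\theta_{J+1}=0$.
>
> **for** $t:=1,\dots,n$ **do**
>
> 1. Let $i$ be the highest active level, or $i=0$ if there is none.
> 2. Let $\theta_t=\widehat\theta_{i+1}+r_ig_i$, or $\theta_t=\widehat\theta_1$ if $i=0$. Play $X_t=x_t(\theta_t)$ and observe $Y_t$.
> 3. Each level $j\ge\max(i,1)$ *probes* with probability $p_j$. A probing level draws $g_j'\sim\mathcal N(0,V_j^{-1})$ and *signals* with probability $\|x_t(\widehat\theta_{j+1}+r_jg_j')\|^2_{V_j^{-1}}/C_j$.
> 4. Each level $j>i$ that signaled becomes active, with $g_j:=g_j'$.
> 5. If $i\ge1$, add $(X_t,Y_t)$ to the buffer of level $i$. The level *stops* with probability $\|X_t\|^2_{V_i^{-1}}/C_i$.
> 6. If level $i$ stopped or signaled, it *commits*. It adds $\sum XX^\top$ over its buffer to $V_i$ and $\sum XY$ to $b_i$, sets $\widehat\theta_i:=V_i^{-1}b_i$, empties the buffer, and becomes idle.
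>
> **end for**

Figure 1: The LAZY SAMPLING ALGORITHM. All draws use independent randomness.

A probe computes an action without playing it, which lets the algorithm notice the information it is missing. A perturbation is adopted at a rate proportional to the information it would collect, and discarded at a rate proportional to the information it does collect. These rates satisfy detailed balance with respect to the same Gaussian measure, whatever $D_t$ is.

Consequently, a perturbation that has been held for a long time costs no more in expectation than a fresh one used with probability about $p_j$ (Lemma 6). A constant fraction of the adopted perturbations also multiply $\det V_j$ by at least $\sqrt{C_j}$, so few are adopted (Lemma 7).

## 4 Regret Analysis of the LAZY SAMPLING ALGORITHM

The following theorem is our main result. We prove it in Appendix A.

**Theorem 2** (Regret and switches of LAZY SAMPLING). *In every oblivious environment,*
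$$\mathbf E N_n\le 4J+\frac{40\Lambda}{\log C},\qquad \mathbf E R_n\le40\,C^2\sqrt{dn\Big(1+\frac{2\Lambda}{\log C}\Big)}.$$
*In particular, $C=16$ gives $\mathbf E N_n=O(d\log n)$ and $\mathbf ER_n=O(d\sqrt{n\log n})$.*

For $n\ge d^3$, every algorithm has expected regret $\Omega(d\sqrt{n\log n})$ in some oblivious environment (Li et al., 2019, Theorem 2). Restricting the learner to $O(d\log n)$ greedy policies therefore costs only a constant factor.

The algorithm never solves the bilinear problem of OFUL. It uses fewer than $1.001$ linear maximizations per round on average, and it chooses $\theta_t$ before seeing $D_t$.

### 4.1 The Number of Switches Is Optimal

In Theorem 2, dividing the leading term in the number of switches by $\log C$ multiplies the regret by a power of $C$. The next theorem, proved in Appendix B, shows that this form of trade-off is unavoidable.

**Theorem 3.** *Let $d\ge2$ and $Q\ge2$, and let $K\ge1$ be an integer with $32Kd^2Q^{2K}\le n$. Suppose that a greedy algorithm has $\mathbf EN_n\le(d-1)K/800$ in every oblivious environment. Then, in some oblivious environment,*
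$$\mathbf ER_n\ge\frac{Q\,(d-1)\sqrt{nK}}{150}.$$

To apply it, fix $Q$, let $n\ge d^3$ be large, and take $K=\lfloor\log n/(8\log Q)\rfloor$. The lower bound is then of order $(Q/\sqrt{\log Q})\,d\sqrt{n\log n}$. Since $Q$ is arbitrary, for every constant $A$, regret at most $A\,d\sqrt{n\log n}$ requires $\Omega(d\log n)$ switches.

## 5 Adaptive Decision Sets

LAZY SAMPLING relies on the environment not reacting to the perturbation. An adaptive environment can read the direction of $\theta_t$ from one action. It can then arrange for every useful observation to cost a switch. For $\delta\in(0,1)$, let
$$\beta=1+\sqrt{\Lambda+2\log(1/\delta)}.$$

**Theorem 4** (Adaptive decision sets). *Let $n\ge2$ and $1\le m\le n$.*

*(a) If a greedy algorithm has $\mathbf EN_n\le m$ in every adaptive environment, then in one of them*
$$\mathbf ER_n\ge\frac{nd}{450\sqrt{m+d^2}}.$$
*In this environment, $D_t$ is a function of $t$ and $X_{t-1}$ only.*

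*(b) There is a greedy algorithm with $N_n\le m$ that, in every adaptive environment, has $R_n\le7\beta n\sqrt{\Lambda/m}$ with probability at least $1-\delta$.*

Since $R_n\le2n$ always, taking $\delta=1/n$ shows that the two bounds agree up to a factor $O(\log n)$. The proof is in Appendix C.

### 5.1 Keeping Several Parameters

A frozen ellipsoid can be viewed as an infinite menu of parameter vectors, so it is natural to ask how large the menu has to be. A *$k$-menu algorithm* holds $k$ vectors. After seeing $D_t$, it plays $x_t(\theta)$ for a vector $\theta$ of its choice from the menu. Only changes of the menu count as switches. In this subsection, the environment may also see the menu of the previous round.

**Theorem 5** (The threshold is $d+1$). *Let $n\ge2$.*

*(a) If $k\le d$ and a $k$-menu algorithm has $\mathbf EN_n\le m$ in every such environment, then in one of them*
$$\mathbf ER_n\ge\frac{n(d-k+1)}{450\sqrt{m+d^2}}.$$

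*(b) There is a $(d+1)$-menu algorithm with $N_n\le\Lambda/\log2$ that has $R_n\le2(d+1)\beta\sqrt{n\Lambda}$ with probability at least $1-\delta$.*

This theorem is also proved in Appendix C.

## 6 Conclusions

We showed that $\Theta(d\log n)$ changes of a single parameter vector are necessary and sufficient for minimax regret with oblivious decision sets. With adaptive decision sets, almost linearly many changes are needed, and this remains so for visible menus of up to $d$ vectors.

Theorem 2 has some limitations. It holds in expectation, it assumes that the noise laws are fixed in advance, and its constants are large. We do not know whether the same number of switches allows a high-probability bound with logarithmic dependence on $1/\delta$.

## A Proof of Theorem 2

Give each level its own independent random seeds for every round, including a seed for the reward noise. Generate $\eta_t$ from the seed of the level in control, or from a separate seed if no level is active. This does not change the law of the process, because the level in control is determined before the round.

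Let $T_j$ be the set of rounds that begin with no level above $j$ active. Then $T_j\subseteq T_{j+1}$, and $T_J=T_{J+1}=\{1,\dots,n\}$. Level $j$ is paused outside $T_j$. Let $\mathcal G_j$ be the $\sigma$-algebra generated by all seeds of the levels above $j$. Downward induction on $j$ gives two facts.

* **(F1)** The set $T_j$ and the entire trajectory of $\widehat\theta_{j+1}$ are $\mathcal G_j$-measurable.
* **(F2)** The states, actions and design matrices of level $j$ are determined by $\mathcal G_j$ and by the level's own coins and Gaussian draws. They do not depend on its own reward noise.

In the next two lemmas, fix a level $j$ and drop its index. Let $V_t$, $g_t$ and $\phi_t$ be the values of $V_j$, $g_j$ and $\widehat\theta_{j+1}$ at the start of round $t$. Put $\rho=p/(1-p)\le1/4$ and
$$\gamma_t=\mathcal N(0,V_t^{-1}),\qquad h_t(g)=\frac{\|x_t(\phi_t+rg)\|^2_{V_t^{-1}}}{C_j}\in[0,1],\qquad \bar h_t=\int h_t\,d\gamma_t.$$
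In a round $t\in T$, the level signals with conditional probability $p\bar h_t$.

**Lemma 6** (Balance). *For every $t$ and every nonnegative measurable $F$, which may depend on $\mathcal G$,*
$$\mathbf E\big[\mathbf 1\{\text{active at }t\}F(V_t,g_t)\mid\mathcal G\big]\le\rho\,\mathbf E\Big[\mathbf 1\{\text{idle at }t\}\int F(V_t,g)\,\gamma_t(dg)\;\Big|\;\mathcal G\Big].$$

*Proof.* Fix $s\ge0$. Condition on $\mathcal G$ and on a history of the level through round $s$ that ends with a commit. For $s=0$, use the empty history. Until the next commit, the design matrix is a fixed matrix $V$. Hence $\gamma_t=\gamma$ is fixed, and by (F1) so are the functions $h_t$.

For $t>s$, let $\pi_t$ be the conditional probability that there is no commit in rounds $s+1,\dots,t-1$ and the level is idle at the start of round $t$. Let $\mu_t(dg)$ be the conditional probability that there is no such commit and the level is active with perturbation in $dg$.

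We have $\pi_{s+1}=1$ and $\mu_{s+1}=0$. Neither quantity changes in a round outside $T$. For $t\in T$,
$$\pi_{t+1}=(1-p\bar h_t)\pi_t,$$
$$\mu_{t+1}(dg)=(1-p\bar h_t)(1-h_t(g))\,\mu_t(dg)+p\,h_t(g)\,\pi_t\,\gamma(dg).$$
Suppose that $\mu_t\le\rho\pi_t\gamma$. Since $p=\rho(1-p)\le\rho(1-p\bar h_t)$,
$$\mu_{t+1}(dg)\le\rho\pi_{t+1}\big(1-h_t(g)+h_t(g)\big)\gamma(dg)=\rho\pi_{t+1}\gamma(dg).$$
Thus $\mu_t\le\rho\pi_t\gamma$ for all $t>s$. Integrate $F(V,\cdot)$, average over the histories, and sum over $s$, the time of the last commit before round $t$. □

**Lemma 7** (Counting). *The expected number $A$ of activations of level $j$ satisfies*
$$A\le2+\frac{4\Lambda}{\log C_j},\qquad \mathbf E\sum_{t\in T}\bar h_t\le\frac{5A}{4p}.$$

*Proof.* By the activation rule, $A=p\,\mathbf E\sum_{t\in T}\mathbf 1\{\text{idle at }t\}\bar h_t$. Lemma 6 gives
$$p\,\mathbf E\sum_{t\in T}\mathbf 1\{\text{active at }t\}\bar h_t\le\rho A.$$
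Adding these two relations proves the second claim. The last inequality also shows that at most $\rho A$ activations end with a signal, in expectation.

When the level is in control in round $t$, let $Z_t$ be the sum of $\|X\|^2_{V_t^{-1}}$ over its buffer, including $X_t$. Call a stop *short* if $Z_t\le\sqrt{C_j}$, and *long* otherwise.

Within one activation, the stopping probabilities of the rounds with $Z_t\le\sqrt{C_j}$ sum to at most $\sqrt{C_j}/C_j\le1/4$. The expected number of short stops is therefore at most $A/4$.

For positive semidefinite $M$, we have $\det(I+M)\ge1+\operatorname{trace}M$. A long stop thus multiplies the determinant by at least $1+Z_t>\sqrt{C_j}$. By (1), there are at most $2\Lambda/\log C_j$ long stops.

At most one activation is unfinished at time $n$. Hence
$$A\le1+\rho A+A/4+2\Lambda/\log C_j,$$
and the first claim follows from $\rho\le1/4$. □

The next two lemmas adapt arguments of Gopalan (2026), and we include their proofs for completeness. Define
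$$\Psi_t(u)=f_t(\theta_*+u)+f_t(\theta_*-u)-2f_t(\theta_*).$$
This function is even, convex, nonnegative and 2-Lipschitz, with $\Psi_t(0)=0$. In particular, $\Psi_t(cu)\le c\Psi_t(u)$ for $c\in[0,1]$.

**Lemma 8.** *Fix $u\in\mathbb R^d$, $r\ge0$ and $V\succ0$. Let $g\sim\mathcal N(0,V^{-1})$, $x=x_t(\theta_*+u+rg)$ and $G=(d\,\mathbf E\|x\|^2_{V^{-1}})^{1/2}$. Then*
$$\mathbf E[f_t(\theta_*)-\langle x,\theta_*\rangle]\le\Psi_t(2u)+2rG, \tag{2}$$
$$\mathbf E\Psi_t(rg/2)\le\Psi_t(u)+rG. \tag{3}$$

*Proof.* Since $\mathbf E\|g\|_V^2=d$, Cauchy–Schwarz gives $\mathbf E\langle x,g\rangle\le G$.

Let $x^*=x_t(\theta_*)$ and $\Delta=\langle x^*-x,\theta_*\rangle$. The optimality of $x$ gives $\Delta\le\langle x-x^*,u+rg\rangle$. Evaluating the first two maxima in $\Psi_t(2u)$ at $x$ and $x^*$ gives $\Psi_t(2u)\ge2\langle x-x^*,u\rangle-\Delta$. Together these imply
$$\Delta\le\Psi_t(2u)+2r\langle x-x^*,g\rangle.$$
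Taking expectations proves (2), because $\mathbf Eg=0$.

By convexity,
$$2f_t(\theta_*+rg/2)\le f_t(\theta_*+u+rg)+f_t(\theta_*-u)\le f_t(\theta_*+u)+r\langle x,g\rangle+f_t(\theta_*-u).$$
Subtract $2f_t(\theta_*)$ and take expectations. By the symmetry of $g$, the left side becomes $\mathbf E\Psi_t(rg/2)$, which proves (3). □

**Lemma 9.** *Let $x_1,\dots,x_l$ be fixed, and let $\eta_1,\dots,\eta_l$ be independent and 1-sub-Gaussian. Put $V=I+\sum_sx_sx_s^\top$ and $e=V^{-1}(\sum_s\eta_sx_s-\theta_*)$. For every even convex Lipschitz function $\Psi$,*
$$\mathbf E\Psi(e)\le\mathbf E\Psi(3g),\qquad g\sim\mathcal N(0,V^{-1}).$$

*Proof.* Let $\zeta$ be standard normal with density $\varphi$. Let $\eta$ be 1-sub-Gaussian, and let $a\ge0$. Using $y_+\le \exp(\lambda y-1)/\lambda$ with $\lambda=1+a$, we get
$$\mathbf E(\eta-a)_+\le \exp\big(-(1+a^2)/2\big)\le2\varphi(a).$$
On the other hand,
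$$\mathbf E(3\zeta-a)_+\ge\mathbf E[(3\zeta-a)\mathbf 1\{\zeta>a\}]=3\varphi(a)-a\Pr[\zeta>a]\ge2\varphi(a).$$
The same comparison holds for $-\eta$, and both $\eta$ and $3\zeta$ have mean zero. Hence $\mathbf E(\eta-a)_+\le\mathbf E(3\zeta-a)_+$ for all real $a$. This says that $3\zeta$ dominates $\eta$ in the convex order.

We may therefore replace the $\eta_s$, one at a time, by independent variables $3\zeta_s$ without decreasing $\mathbf E\Psi(e)$. The noise term is now symmetric and $\Psi$ is even, so multiplying $\theta_*$ by an independent random sign leaves the expectation unchanged. This sign is 1-sub-Gaussian, and we replace it by $3\zeta_0$.

The resulting vector is a centered Gaussian with covariance
$$9V^{-1}\Big(\sum_sx_sx_s^\top+\theta_*\theta_*^\top\Big)V^{-1}\preceq9V^{-1}.$$
Adding an independent Gaussian with the missing covariance and applying Jensen's inequality completes the proof. □

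*Proof of Theorem 2.* The vector $\theta_t$ changes only after an activation or a commit. By Lemma 7 and $\log C_j=(5/4)^{j-1}\log C$,
$$\mathbf EN_n\le2\sum_{j=1}^J\Big(2+\frac{4\Lambda}{\log C_j}\Big)\le4J+\frac{40\Lambda}{\log C}.$$

We turn to the regret. Let $e_{j,t}$ be the value of $\widehat\theta_j-\theta_*$ at the start of round $t$. Define
$$a_j=\mathbf E\sum_{t\in T_j}\Psi_t(2e_{j,t}),\qquad G_j=\mathbf E\sum_{t\in T_j}\sqrt{dC_j\bar h_{j,t}},\qquad M^2=\frac52dn\Big(1+\frac{2\Lambda}{\log C}\Big).$$
Cauchy–Schwarz, Lemma 7 and $p_j=C_j^{-3}$ give $G_j\le MC_j^2$.

Condition on $\mathcal G_j$ and on all coins and Gaussian draws of level $j$. By (F2), its design is then fixed and its noises are independent, so Lemma 9 applies to $e_{j,t}$. By (F1), $T_j$ and $e_{j+1,t}$ are fixed as well. With a fresh $g\sim\gamma_{j,t}$, the conditional expectation of $\Psi_t(2e_{j,t})$ is at most
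$$\mathbf E_g\Psi_t(6g)\le\frac{12}{r_j}\mathbf E_g\Psi_t(r_jg/2)\le\frac6{r_j}\Psi_t(2e_{j+1,t})+12\sqrt{dC_j\bar h_{j,t}}.$$
The last step uses (3) and $\Psi_t(u)\le\Psi_t(2u)/2$. Summing over $T_j\subseteq T_{j+1}$ gives
$$a_j\le\frac{a_{j+1}}{2\sqrt{C_j}}+12MC_j^2.$$

Since $M\ge\sqrt n$ and $C_{J+1}^2\ge\sqrt n$, we have $a_{J+1}\le4n\le24MC_{J+1}^2$. Using $C_{j+1}^2=C_j^{5/2}$, downward induction gives
$$a_j\le24MC_j^2\qquad\text{for all }j.$$

The rounds with no active level lie in $T_1$. By (2) with $r=0$, their expected regret is at most $a_1$.

Level $j$ is in control exactly when it is active and $t\in T_j$. Apply Lemma 6 with $F$ equal to the regret of $x_t(\phi_t+r_jg)$, and then apply (2). As $\rho_j\le\frac54C_j^{-3}$, the expected regret of these rounds is at most
$$\rho_j(a_{j+1}+2r_jG_j)\le\frac54C_j^{-3}\cdot48MC_j^{5/2}=60MC_j^{-1/2}.$$

Finally, $C_1\ge16$ and $C_{j+1}\ge2C_j$, so $\sum_jC_j^{-1/2}\le1$. Therefore
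$$\mathbf ER_n\le24MC^2+60M\le25MC^2,$$
and the theorem follows from $25\sqrt{5/2}\le40$. □

## B Proof of Theorem 3

Both of our lower bounds use standard Gaussian noise and the following lemma.

**Lemma 10.** *Let $w\sim\mathcal N(0,s^2I_l)$. Suppose that in round $t$ we observe $\langle v_t,w\rangle$ plus independent standard Gaussian noise, where $v_t$ is a function of earlier observations and of independent randomness. Let $\mathcal N(\bar w_t,\Sigma_t)$ be the posterior given this randomness and the observations before round $t$. Then*
$$\mathbf E\|\bar w_t\|^2=\mathbf E[s^2l-\operatorname{trace}\Sigma_t].$$
*Moreover, $\Sigma_t\preceq s^2I$, and whenever $\sum_{i<t}v_iv_i^\top=U+W$ with $U,W\succeq0$,*
$$s^2l-\operatorname{trace}\Sigma_t\le s^2\big(s^2\operatorname{trace}U+\operatorname{rank}W\big).$$

*Proof.* Bayes' rule gives $\Sigma_t=s^2(I+s^2(U+W))^{-1}$. The identity is the law of total variance. The matrix $H=I-\Sigma_t/s^2$ satisfies $H\preceq I$ and $H\preceq s^2(U+W)$. If $P$ projects onto the range of $W$, then
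$$\operatorname{trace}H=\operatorname{trace}(PH)+\operatorname{trace}((I-P)H)\le\operatorname{rank}W+s^2\operatorname{trace}U.\qquad\square$$

We also use the fact that a centered Gaussian vector $\xi$ satisfies
$$\mathbf E\|\xi\|\ge\sqrt{2/\pi}\,\big(\mathbf E\|\xi\|^2\big)^{1/2}. \tag{4}$$
To see this, use principal axes with variances $\sigma_i^2$, and take expectations in $\|\xi\|\ge\sum_i\sigma_i|\xi_i|/(\sum_i\sigma_i^2)^{1/2}$.

*Proof of Theorem 3.* As in the constructions of Li et al. (2019) and Ruan et al. (2021), the decision sets grow and test successively finer digits of $\theta_*$. The additional ingredient is that, on a fixed set, one parameter vector yields information of rank one.

**The environment.** Put $q=d-1$ and $n_0=\lfloor n/K\rfloor$, so that $n_0\ge n/(2K)\ge16d^2Q^{2K}$. For $1\le k\le K$, let
$$\kappa^2=\frac{Q^2q}{200n_0},\qquad \alpha_k=\frac{Q^{k-K}}{\sqrt2},\qquad s_k=\frac\kappa{\alpha_k},$$
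and set $s_{K+1}=0$. Draw independent vectors $\xi_k\sim\mathcal N(0,(s_k^2-s_{k+1}^2)I_q)$. Put $u_k=\xi_1+\dots+\xi_k$, $u_0=0$, and $\theta_*=(u_K,1/2)$. Let $u_k'=u_k$ if $\|u_k\|\le1/2$, and $u_k'=0$ otherwise.

Phase $k$ consists of $n_0$ rounds with the decision set
$$\big\{\alpha_k\big(v,-2\langle v,u_{k-1}'\rangle\big):v\in\mathbb R^q,\ \|v\|\le1\big\}\subseteq\mathbb B.$$
Any remaining rounds have decision set $\{0\}$.

Let $\mathcal E=\{\max_k\|u_k\|\le1/2\}$. By Doob's inequality,
$$\Pr[\mathcal E^c]\le4qs_1^2=\frac{Q^{2K}q^2}{25n_0}\le\frac1{400}.$$
Every outcome in $\mathcal E$ defines a valid oblivious environment. In it, the action indexed by $v$ in phase $k$ has mean $\alpha_k\langle v,w\rangle$, where $w=u_K-u_{k-1}$.

**Phases with few switches.** Let $N^{(k)}$ count the switches in phase $k$. By assumption, $\sum_k\mathbf E[N^{(k)}\mathbf 1_{\mathcal E}]\le qK/800$. At least $K/2$ phases therefore have $\mathbf E[N^{(k)}\mathbf 1_{\mathcal E}]\le q/400$. Fix such a phase. It satisfies
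$$\nu:=\mathbf E\min(N^{(k)},q)\le q/200.$$

Given $\xi_1,\dots,\xi_{k-1}$, the decision sets of phases $1,\dots,k$ are fixed, and $w\sim\mathcal N(0,s_k^2I_q)$. Write $v_t$ for the index of $X_t$. A reward in phase $i\le k$ equals $\langle\alpha_iv_t,w\rangle$ plus a known term plus noise. Hence Lemma 10 applies.

Let $U$ collect the earlier phases and $W$ the current one. Then
$$s_k^2\operatorname{trace}U\le\frac{n_0\kappa^2}{Q^2-1}\le\frac q{100},\qquad\operatorname{rank}W\le\min(N^{(k)},q)+1.$$
If $t_0$ is the first round of the phase and $t$ is any of its rounds, it follows that
$$\mathbf E\|\bar w_{t_0}\|^2\le s_k^2q/100,\qquad\mathbf E\|\bar w_t\|^2\le s_k^2(\nu+1+q/100).$$
Also, $\Pr[v_t\ne v_{t_0}]\le\min(1,\nu)$. By Cauchy–Schwarz,
$$\begin{aligned}\mathbf E\langle v_t,w\rangle&=\mathbf E\langle v_{t_0},\bar w_{t_0}\rangle+\mathbf E\langle v_t-v_{t_0},\bar w_t\rangle\\&\le s_k\sqrt{q/100}+2s_k\sqrt{2\nu+q/100}\le0.39\,s_k\sqrt q.\end{aligned}$$

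**The regret.** By (4), $\mathbf E\|w\|\ge0.79s_k\sqrt q$. Cauchy–Schwarz gives $2\mathbf E[\|w\|\mathbf 1_{\mathcal E^c}]\le0.1s_k\sqrt q$. The expected regret of round $t$ on $\mathcal E$ is thus
$$\alpha_k\mathbf E\big[\mathbf 1_{\mathcal E}(\|w\|-\langle v_t,w\rangle)\big]\ge0.3\,\kappa\sqrt q.$$
Summing over the rounds of at least $K/2$ phases,
$$\mathbf E[\mathbf 1_{\mathcal E}R_n]\ge0.15\,Kn_0\kappa\sqrt q\ge\frac{Qq\sqrt{nK}}{150}.$$
Some outcome in $\mathcal E$ has at least this expected regret. □

## C Proofs of Theorems 4 and 5

*Proof of Theorems 4(a) and 5(a).* A greedy algorithm is a 1-menu algorithm, so we treat all $k\le d$ together. Put
$$q=d-k+1,\qquad\varepsilon=n^{-1/2},\qquad s^2=\frac q{900(m+d^2)}.$$
Draw $\theta_*\sim\mathcal N(0,s^2I_d)$. The event $\mathcal E=\{\|\theta_*\|\le1\}$ has $\Pr[\mathcal E^c]\le s^2d$.

In odd rounds, let $D_t=\varepsilon\mathbb B$. In an even round, choose a $q$-dimensional subspace orthogonal to the first $k-1$ vectors of the previous menu. Let $P_t$ be the projection onto it. Let $H_t$ be a closed half of this subspace on which the inner product with the last menu vector is nonpositive, and set
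$$D_t=\varepsilon\mathbb B\cup(H_t\cap\mathbb B).$$
For $k=1$, we can take $H_t=\{x:\langle x,X_{t-1}\rangle\le0\}$, or a fixed half-space if $X_{t-1}=0$. The environment then needs only the previous action.

Unless there is a switch in round $t$, every menu vector selects a point of $\varepsilon\mathbb B$. Hence $\sum_t\|X_t\|^2\le N_n+1$.

Apply Lemma 10 with $w=\theta_*$, taking $W=0$ on $\mathcal E$ and $U=0$ on $\mathcal E^c$. For an even round $t$, this gives
$$\mu^2:=\mathbf E\|\bar w_t\|^2=\mathbf E[s^2d-\operatorname{trace}\Sigma_t]\le s^4(m+1+d^2)\le\frac{2s^2q}{900}.$$

The function $\ell_t(\theta)=\max_{x\in H_t\cap\mathbb B}\langle x,\theta\rangle$ is 1-Lipschitz, and $\ell_t(\theta)+\ell_t(-\theta)\ge\|P_t\theta\|$. Moreover,
$$\operatorname{trace}(P_t\Sigma_t)\ge s^2q-(s^2d-\operatorname{trace}\Sigma_t).$$
The posterior is symmetric about $\bar w_t$, so (4) gives
$$\mathbf Ef_t(\theta_*)\ge\mathbf E\ell_t(\theta_*)\ge\frac1{\sqrt{2\pi}}\mathbf E\sqrt{\operatorname{trace}(P_t\Sigma_t)}-\mu\ge0.39\,s\sqrt q-1.4\,\mu.$$

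The learner earns $\mathbf E\langle X_t,\theta_*\rangle=\mathbf E\langle X_t,\bar w_t\rangle\le\mu$. The event $\mathcal E^c$ contributes at most
$$2\mathbf E[\|\theta_*\|\mathbf 1_{\mathcal E^c}]\le2s^2d\le s\sqrt q/15$$
to the expected regret of the round. Its expected regret on $\mathcal E$ is therefore at least
$$\Big(0.39-\frac{2.4\sqrt2}{30}-\frac1{15}\Big)s\sqrt q\ge0.2\,s\sqrt q=\frac q{150\sqrt{m+d^2}}.$$
There are at least $n/3$ even rounds. Summing over them and choosing the worst $\theta_*\in\mathbb B$ proves both claims. □

For the upper bounds, we use Theorem 2 of Abbasi-Yadkori et al. (2011). Let $\widehat\theta$ and $V$ be the ridge estimate and the design matrix, with regularization $1$, of any set of rounds selected before their rewards are seen. With probability at least $1-\delta$, we have $\|\widehat\theta-\theta_*\|_V\le\beta$ at all times. We work on this event when bounding regret.

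*Proof of Theorem 4(b).* We use selective sampling (Dekel et al., 2010). Let $\widehat\theta$ and $V$ be computed from the *recorded* rounds. In round $t$, let $\widetilde\theta$ maximize $f_t$ over the confidence ellipsoid, and put
$$\omega_t=\max\big\{\|x_t(\widetilde\theta)\|_{V^{-1}},\|x_t(\widehat\theta)\|_{V^{-1}}\big\}.$$
If $\omega_t^2\le4\Lambda/m$, use $\widehat\theta$ and do not record the round. Otherwise, use whichever of $\widetilde\theta$ and $\widehat\theta$ attains $\omega_t$, and record the round.

By (1), the recorded rounds satisfy $\sum\omega_t^2\le2\Lambda$. There are thus at most $m/2$ of them, and each causes at most two switches.

Both candidate actions have regret at most $2\beta\omega_t$. For $x_t(\widetilde\theta)$, this follows from $f_t(\theta_*)\le\langle x_t(\widetilde\theta),\widetilde\theta\rangle$. For $x_t(\widehat\theta)$, it follows from
$$f_t(\theta_*)\le\langle x_t(\widetilde\theta),\widehat\theta\rangle+\beta\omega_t\le\langle x_t(\widehat\theta),\widehat\theta\rangle+\beta\omega_t\le\langle x_t(\widehat\theta),\theta_*\rangle+2\beta\omega_t.$$
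Since $m\le n$, we conclude that
$$R_n\le2\beta\big(2n\sqrt{\Lambda/m}+\sqrt{2n\Lambda}\big)\le7\beta n\sqrt{\Lambda/m}.\qquad\square$$

*Proof of Theorem 5(b).* Following the polytope relaxation of Dani et al. (2008), we enclose the confidence ellipsoid in a simplex. Record every round. Refresh the menu initially and whenever the determinant has more than doubled since the last refresh. By (1), there are at most $\Lambda/\log2$ switches.

Let $V$ and $\widehat\theta$ be the values at the last refresh. The menu consists of the vertices of a simplex that is regular in the norm $\|\cdot\|_V$, is centered at $\widehat\theta$, and has inradius $\beta$. It contains $\theta_*$, and its vertices are at distance $d\beta$ from $\widehat\theta$.

In round $t$, use the vertex $\theta$ with the largest $f_t(\theta)$. By convexity, $f_t(\theta)\ge f_t(\theta_*)$. By the last inequality in (1), the regret of the round is at most
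$$\langle X_t,\theta-\theta_*\rangle\le(d+1)\beta\|X_t\|_{V^{-1}}\le\sqrt2\,(d+1)\beta\|X_t\|_{\overline V_{t-1}^{-1}}.$$
Summing with Cauchy–Schwarz and (1) gives $R_n\le2(d+1)\beta\sqrt{n\Lambda}$. □
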